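# A 3.07-Approximation Algorithm for the Risk-Adjusted Two-Stage Stochastic Facility Location Problem with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the *risk-adjusted two-stage stochastic facility location problem with penalties* (RSFLPP) with metric assignment costs and explicitly listed scenarios. For every risk aversion level $\alpha\in[0,1)$, we give a deterministic LP-rounding 3.07-approximation algorithm, improving the ratio 6 of Shao and Xu. The rounding guarantee holds separately for the first stage and for each scenario. We also show that ratio $3-\varepsilon$ is NP-hard to achieve when $\alpha$ is a constant close enough to 1, depending on $\varepsilon$.

**Keywords** Facility location · Approximation algorithm · LP-rounding · Conditional value-at-risk

**Mathematics Subject Classification** 90C27 · 68W25 · 90C15

## 1 Introduction

The metric *facility location problem* (FLP) asks for a set of facilities minimizing the opening cost plus the distances from the clients to their nearest open facilities. Shmoys et al. [12] obtained the first constant ratio, using the filtering of Lin and Vitter [9]. Chudak and Shmoys [4] improved it by clustered randomized rounding, and Li [8] reached 1.488. Building on a $k$-median result of OpenAI, Hajiaghayi et al. [7] recently matched the hardness bound $1.463\ldots$ of Guha and Khuller [6]. In the *facility location problem with penalties* of Charikar et al. [3], a client may also be left unserved at a given price.

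In the *two-stage stochastic facility location problem* (SFLP), facilities can be opened both before and after a random scenario reveals the clients. Ravi and Sinha [10] gave ratio 8. Byrka and Srinivasan [2] gave a randomized rounding whose expected cost in each scenario is at most 2.4957 times the fractional cost. They also discuss per-scenario bounds that hold with certainty.

So et al. [13] proposed the *risk-adjusted* version (RSFLP) and proved ratio 8. Here a parameter $\alpha$ moves the objective from the average scenario to the worst one. A bound on the expected cost of each scenario does not carry over to this objective, because every outcome of the rounding may be bad for some scenarios. Shao and Xu [11] added penalties and obtained ratio 6 for the resulting RSFLPP. Without penalties, their argument gives 5. To our knowledge, 6 is the best published ratio for the RSFLPP.

We lower the ratio to 3.07 in the model of [11], that is, for metric costs and an explicit list of scenarios (Theorem 4.1). Unless P = NP, no constant ratio below 3 holds for all $\alpha$ (Theorem 4.2). Our ratio is therefore within 2.4% of the best possible among ratios independent of $\alpha$.

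The first stage of our algorithm samples facilities and then repairs the clusters that were missed. Clustering comes from [12], the sampling and its derandomization from [4], and sampling followed by repair is familiar from covering problems [14]. The new ingredient is the way each facility's budget is divided between sampling and repair. The share kept for repair grows with the depth of the facility inside its cluster, and the metric forces a deep facility to be of little use to other clusters. The second stage is the rounding of [4], with an analysis fitted to our first stage. The hardness proof adapts the reduction of [6].

Section 2 states the problem and its relaxation. Section 3 describes the algorithm, and Sect. 4 proves the two theorems. Section 5 closes with consequences and open questions.

## 2 Formulation

The facilities $F$ and the clients $D$ lie in a metric space with distance $c$. Each scenario $s\in\mathcal S=\{1,\dots,N\}$ has a client set $D_s\subseteq D$. Opening facility $i$ costs $f_i^0$ in the first stage and $f_i^s$ in scenario $s$. Rejecting $j\in D_s$ costs $p_j^s$. All data are nonnegative rationals, and $\alpha\in[0,1)$.

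A solution opens a set $F_0$ in the first stage and a set $F_s$ in each scenario $s$. Every $j\in D_s$ is either assigned to a facility of $F_0\cup F_s$ or rejected. Write $v^+=\max\{v,0\}$. As in [11], the RSFLPP is the following program with $x,y,z$ restricted to $\{0,1\}$:

$$
\begin{aligned}
\min\quad&\sum_{i\in F}f_i^0y_i^0+\beta+\frac1{N(1-\alpha)}\sum_{s=1}^N(Q_s-\beta)^+\\
\text{s.t.}\quad&\sum_{i\in F}(x_{ij}^{0s}+x_{ij}^{ss})+z_j^s\ge1,&&s\in\mathcal S,\ j\in D_s,\\
&x_{ij}^{0s}\le y_i^0,\qquad x_{ij}^{ss}\le y_i^s,&&i\in F,\ s\in\mathcal S,\ j\in D_s,\\
&x,y,z,\beta\ge0,
\end{aligned}\tag{2.1}
$$

where

$$
Q_s:=\sum_{i\in F}f_i^sy_i^s+\sum_{j\in D_s}C_j^s,\qquad
C_j^s:=\sum_{i\in F}c_{ij}(x_{ij}^{0s}+x_{ij}^{ss})+p_j^sz_j^s .
$$

The last two terms of the objective, minimized over $\beta$, give the conditional value-at-risk of the second-stage cost. Without the integrality restriction, (2.1) is equivalent to a linear program of polynomial size.

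Let $B(j,\tau):=\{i\in F:c_{ij}\le\tau\}$. For $T\subseteq F$, put $c(j,T):=\min_{i\in T}c_{ij}$, and put $u(T):=\sum_{i\in T}u_i$ for a vector $u$. A minimum or infimum over the empty set is $\infty$. Throughout,

$$\rho:=3.07 .$$

## 3 Algorithm

Both stages use the following random experiment. Its input is a vector $u\ge0$ indexed by $F$ and a family $\mathcal I$ of pairwise disjoint subsets of $F$.

**Procedure Sample$(u,\mathcal I)$** Perform the following trials independently.

1. For each $I\in\mathcal I$, draw at most one facility of $I$, choosing $i$ with probability $u_i':=u_i/\max\{1,u(I)\}$.
2. For each $i\in F$, draw $i$ with probability $\min\{1,u_i-u_i'\}$. Here $u_i':=0$ if $i$ lies in no set of $\mathcal I$.

A set is *missed* if none of its facilities is drawn.

The algorithm gives each client a target distance $t_j$. If the target is finite, it is written as $2a_j+b_j$ with an inner radius $a_j$ and an outer radius $b_j$. Some clients become centers, chosen so that all targets are met once each center has an open facility within its outer radius. If sampling misses the outer ball of a center, we open a facility in its inner ball. Each scenario is then rounded on its own.

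**Algorithm 3.1**

**Step 1** Compute an optimal fractional solution $(x,y,z,\beta)$ of (2.1).

**Step 2** For each $j\in D$, define

$$
W_j(\tau):=\min\{\rho,\ \rho\,y^0(B(j,\tau))\},\qquad
t_j:=\inf\Big\{t>0:\int_0^{t/2}(\rho-W_j(\tau))\,d\tau\le t\Big\}.
$$

Steps 2–4 ignore clients with $t_j=\infty$. If $W_j(t_j/3)\ge1$, set $h_j:=0$. Otherwise let $h_j$ maximize, over $h\in[0,1/4]$, the function

$$
H_j(h):=\int_0^{1-h}W_j(t_j\tau/3)\,d\tau-\int_{1+2h}^{3/2}\big(\rho-W_j(t_j\tau/3)\big)\,d\tau-0.4h .
$$

In both cases set

$$
a_j:=(1-h_j)t_j/3,\qquad b_j:=(1+2h_j)t_j/3,\qquad \ell_j:=(a_j+b_j)/2 .
$$

Call $I_j:=B(j,a_j)$ the *core* of $j$ and $O_j:=B(j,b_j)\setminus I_j$ its *ring*. For $i\in B(j,b_j)$ put

$$g_{ij}:=|c_{ij}-a_j|/\ell_j,$$

with $g_{ij}:=0$ if $\ell_j=0$.

**Step 3** Scan the clients in nondecreasing order of $\ell_j$. Make $j$ a *center* unless an earlier center $k$ satisfies $c_{jk}+b_k\le t_j$. Let $K$ be the set of centers.

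**Step 4** Set $u_i:=\rho y_i^0(1-g_{ik})$ if $i\in I_k$ for some $k\in K$, and $u_i:=\rho y_i^0$ otherwise. Run Sample$(u,\{I_k:k\in K\})$. Let $F_0$ consist of the drawn facilities and, for every $k\in K$ whose ball $B(k,b_k)$ is missed, a facility of $I_k$ of least first-stage cost.

**Step 5** For each scenario $s$, do the following.

- For $j\in D_s$, let $r_j:=\min\{\tau\ge0:\rho\,y^s(B(j,\tau))\ge1\}$.
- Scan the clients with finite $r_j$ in nondecreasing order of $r_j$. Starting from $\mathcal I_s=\emptyset$, add $B(j,r_j)$ to $\mathcal I_s$ if it is disjoint from all balls already added.
- Let $F_s$ be the set drawn by Sample$(\rho y^s,\mathcal I_s)$.
- Assign each $j\in D_s$ to a nearest facility of $F_0\cup F_s$ if $c(j,F_0\cup F_s)\le p_j^s$, and reject it otherwise.

The trials are carried out deterministically, by conditional expectations. In Step 4, let $X_0$ be the total first-stage cost of the draws and repairs, counted with multiplicity. In Step 5, with $F_0$ already fixed, let $X_s$ be the total scenario-$s$ cost of the draws plus $\sum_{j\in D_s}\min\{p_j^s,c(j,F_0\cup F_s)\}$. We fix the trials one at a time. Among the outcomes of positive probability, we choose one minimizing the conditional expectation of $X_0$ or $X_s$, respectively. The final values are then at most $\mathbb E[X_0]$ and $\mathbb E[X_s]$.

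Since $0\le h_j\le1/4$, we have $a_j\le\ell_j$ and $b_j-a_j\le\ell_j$. Hence

$$t_j=2a_j+b_j,\qquad 0\le g_{ij}\le1. \tag{3.1}$$

Lemmas 4.2 and 4.3 show that the cores of the centers are disjoint and nonempty, so Step 4 is well defined.

## 4 Analysis

Lemmas 4.1–4.3 bound the probability that a center needs a repair. Lemma 4.4 then treats the first stage and Lemma 4.5 the second. None of these lemmas uses the optimality of the fractional solution.

**Lemma 4.1** *In Sample$(u,\mathcal I)$, facility $i$ is drawn at most $u_i$ times in expectation. Every $T\subseteq F$ is missed with probability at most $e^{-u(T)}$. If $I\in\mathcal I$ is disjoint from $T$, then $I\cup T$ is missed with probability at most $(1-u(I))^+e^{-u(T)}$.*

*Proof* The first claim is immediate. If some $i\in T$ has $u_i-u_i'\ge1$, then $T$ is never missed. Otherwise, the probabilities with which the individual trials hit $T$ sum to $u(T)$. Independence and $1-v\le e^{-v}$ give the second claim. For the third, the trial of $I$ cannot hit $T$, and it draws nothing with probability $(1-u(I))^+$, independently of the other trials. $\square$

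**Lemma 4.2** *Let $j$ and $k$ be distinct centers. Then $I_j\cap I_k=\emptyset$, and $g_{ij}\ge g_{ik}$ for every $i\in O_j\cap I_k$.*

*Proof* If $k$ was scanned first, then

$$c_{jk}>t_j-b_k=a_j+a_k+2(\ell_j-\ell_k).$$

Thus, in either order,

$$c_{jk}>a_j+a_k+2|\ell_j-\ell_k| .$$

In particular, the cores are disjoint. Let $i\in O_j\cap I_k$. Then $\ell_j>0$, and the triangle inequality gives

$$
g_{ij}\ell_j=c_{ij}-a_j>(a_k-c_{ik})+2|\ell_j-\ell_k|
=g_{ik}\ell_k+2|\ell_j-\ell_k|\ge g_{ik}\ell_j .
$$

The last step uses $0\le g_{ik}\le1$. $\square$

For a client $j$ with $t_j<\infty$, define

$$
U_j:=\rho\sum_{i\in I_j}y_i^0(1-g_{ij}),\qquad
V_j:=\rho\sum_{i\in O_j}y_i^0(1-g_{ij}),\qquad
R_j:=\rho\sum_{i\in I_j}y_i^0g_{ij}.
$$

If $j$ is a center, then $U_j$ is the mass sampled in its core and $R_j$ is the mass reserved for its repair. By Lemma 4.2, the mass sampled in its ring is at least $V_j$. The next lemma says that the reserve is large enough.

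**Lemma 4.3** *For every client $j$ with $t_j<\infty$,*

$$(1-U_j)^+e^{-V_j}\le R_j .$$

*In particular, $I_j\neq\emptyset$.*

*Proof* An empty core would give $U_j=R_j=0$, so the second claim follows from the first. We drop the index $j$.

If $W(t/3)\ge1$, then $a=t/3$ and $U+R\ge1$, which proves the inequality. This covers the case $t=0$, since the definition of $t$ then forces $W(0)\ge\rho-2>1$.

Now suppose that $t>0$ and $W(t/3)<1$. Rescale all distances so that $t=3$. This does not change $h$, $U$, $V$ or $R$. We then have $a=1-h$, $b=1+2h$, $\ell=1+h/2$ and $W(1)<1$. By the definition of $t$ and continuity,

$$\int_0^{3/2}(\rho-W(\tau))\,d\tau\le3,\qquad\text{equivalently}\qquad H(0)\ge\rho-3=0.07. \tag{4.1}$$

The truncation at $\rho$ does not affect $W$ on $[0,a]$, so

$$U+R=W(a)<1,\qquad \ell R=\int_0^aW(\tau)\,d\tau .$$

Put $\sigma:=h/\ell\in[0,2/9]$ and $v:=\rho-W(b)$, and note that $1/\ell=1-\sigma/2$. Since $h$ maximizes $H$, we have $\ell R\ge H(h)+0.4h\ge0.07+0.4h$. Dividing by $\ell$ gives

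$$R\ge R_*(\sigma):=0.07+0.365\sigma. \tag{4.2}$$

Next we bound $V$. Truncation can only remove mass from the ring, and the weights $1-g_{ij}$ are nonnegative. Hence

$$
V\ge\int_{(a,b]}\Big(1-\frac{\tau-a}{\ell}\Big)dW(\tau)
=W(b)-W(a)-\frac1\ell\int_a^b(W(b)-W(\tau))\,d\tau .
$$

By (4.1) and $b-a=3h$,

$$
\begin{aligned}
\int_a^b(W(b)-W(\tau))\,d\tau
&=\int_a^b(\rho-W(\tau))\,d\tau-3hv\\
&\le3-\rho a+\ell R-3hv
=\rho h-0.07+\ell R-3hv .
\end{aligned}
$$

Substituting this bound, together with $W(b)=\rho-v$ and $W(a)=U+R$, yields

$$V\ge3.14-3.105\sigma-(1-3\sigma)v-U-2R. \tag{4.3}$$

It remains to bound $v$. We distinguish two cases.

*Case 1: $h<1/4$.* The right derivative of $H$ at $h$ equals $-W(a^-)+2v-0.4$, and it is nonpositive. Therefore $2v\le U+R+0.4$. With $\mu:=\frac32(1-\sigma)$, inequality (4.3) gives

$$V\ge2.94-2.505\sigma-\mu U-(1+\mu)R .$$

From $\ln(\mu(1-U))\le\mu(1-U)-1$ we get $\ln(1-U)+\mu U\le\mu-1-\ln\mu$. Consequently,

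$$
\ln R-\ln(1-U)+V\ \ge\ \Phi(\sigma,R):=\ln(\mu R)-(1+\mu)R+2.44-1.005\sigma .
$$

It suffices to show $\Phi\ge0$ for $0\le\sigma\le2/9$ and $R_*(\sigma)\le R\le1$.

For fixed $\sigma$, the function $\Phi$ is concave in $R$, so we need only consider $R=1$ and $R=R_*(\sigma)$. The function $\Phi(\sigma,1)$ is concave in $\sigma$. So is $\Phi(\sigma,R_*(\sigma))$: since $R_*(\sigma)\le34/225$, its second derivative satisfies

$$-\frac1{(1-\sigma)^2}-\Big(\frac{0.365}{R_*(\sigma)}\Big)^2+1.095<0 .$$

Thus the minimum of $\Phi$ is attained at one of four corners, where

$$
\begin{aligned}
\Phi(0,0.07)&=\ln0.105+2.265>0.01,&
\Phi(0,1)&=\ln1.5-0.06>0.34,\\
\Phi(\tfrac29,\tfrac{34}{225})&=\ln\tfrac{119}{675}-\tfrac{221}{675}+\tfrac{133}{60}>0.15,&
\Phi(\tfrac29,1)&=\ln\tfrac76+0.05>0.20 .
\end{aligned}
$$

*Case 2: $h=1/4$.* Here $a=3/4$, $b=3/2$, $\ell=9/8$ and $\sigma=2/9$. By (4.2) and $W(1)<1$, we have $34/225\le R\le a/\ell=2/3$. Monotonicity of $W$ and (4.1) give

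$$
\frac v2\le\int_1^{3/2}(\rho-W(\tau))\,d\tau\le\int_0^1W(\tau)\,d\tau-0.07\le\frac98R+\frac14-0.07 .
$$

So $v\le2.25R+0.36$, and (4.3) gives $V\ge2.33-U-2.75R$. Since $\ln(1-U)\le-U$,

$$\ln R-\ln(1-U)+V\ge\ln R-2.75R+2.33 .$$

The right side is concave in $R$. It exceeds $0.02$ at $R=34/225$ and $0.09$ at $R=2/3$, so it is positive on the whole interval. $\square$

**Lemma 4.4** *The first stage satisfies*

$$\sum_{i\in F_0}f_i^0\le\rho\sum_{i\in F}f_i^0y_i^0\qquad\text{and}\qquad c(j,F_0)\le t_j\quad\text{for all } j\in D .$$

*Proof* Let $k$ be a center. We have $u(I_k)=U_k$. By Lemma 4.2, every $i\in O_k$ has $u_i\ge\rho y_i^0(1-g_{ik})$, so $u(O_k)\ge V_k$. By Lemmas 4.1 and 4.3, the ball $B(k,b_k)=I_k\cup O_k$ is missed with probability at most $R_k$. As the cores of the centers are disjoint,

$$
\mathbb E[X_0]\le\sum_{i\in F}f_i^0u_i+\sum_{k\in K}R_k\min_{i\in I_k}f_i^0
\le\sum_{i\in F}f_i^0u_i+\rho\sum_{k\in K}\sum_{i\in I_k}f_i^0y_i^0g_{ik}
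=\rho\sum_{i\in F}f_i^0y_i^0 .
$$

This proves the cost bound.

For every outcome of the trials, each center $k$ has $c(k,F_0)\le b_k\le t_k$. Any other client $j$ with $t_j<\infty$ has, by Step 3, a center $k$ with $c(j,F_0)\le c_{jk}+b_k\le t_j$. $\square$

**Lemma 4.5** *In every scenario $s$, the second-stage cost $\bar Q_s$ of the output satisfies $\bar Q_s\le\rho Q_s$.*

*Proof* By Lemma 4.1, the expected cost of the draws is at most $\rho\sum_if_i^sy_i^s$. It therefore suffices to show that each $j\in D_s$ has expected cost at most $\rho C_j^s$. Fix $j$ and put

$$
t:=\min\{p_j^s,\ c(j,F_0),\ 3r_j\},\qquad w(\tau):=\min\{\rho,\ \rho\,y^s(B(j,\tau))\}.
$$

Every ball of $\mathcal I_s$ contains a drawn facility. If $r_j<\infty$, then $B(j,r_j)$ meets such a ball of radius at most $r_j$, and so $c(j,F_s)\le3r_j$. Hence the cost of $j$ never exceeds $t$, and we may assume $t>0$. By Lemma 4.1,

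$$\mathbb E[\text{cost of }j]\le\int_0^te^{-w(\tau)}\,d\tau. \tag{4.4}$$

For the fractional cost, write $C_j^s=\int_0^\infty m(\tau)\,d\tau$, where

$$m(\tau):=\sum_{i:\,c_{ij}>\tau}(x_{ij}^{0s}+x_{ij}^{ss})+z_j^s\,\mathbf 1[p_j^s>\tau].$$

For $\tau<t$, the constraints of (2.1) give $m(\tau)\ge\big(1-y^0(B(j,\tau))-y^s(B(j,\tau))\big)^+$. Thus $\rho\,m(\tau)\ge\rho-W_j(\tau)-w(\tau)$.

Lemma 4.4 gives $t\le t_j$. By the definition of $t_j$, and by continuity if $t=t_j$, it follows that $\int_0^{t/2}(\rho-W_j(\tau))\,d\tau\ge t$. Therefore

$$\rho C_j^s\ge t-\int_0^{t/2}w(\tau)\,d\tau. \tag{4.5}$$

By (4.4) and (4.5), it remains to prove

$$\int_0^te^{-w(\tau)}\,d\tau+\int_0^{t/2}w(\tau)\,d\tau\le t. \tag{4.6}$$

Let $\omega:=w(t/2)\in[0,\rho]$ and $\omega':=\min\{\omega,1\}$. Since $t/3\le r_j$, we have $w\le\omega'$ on $[0,t/3)$. Also, $w\le\omega$ on $[t/3,t/2]$ and $w\ge\omega$ on $[t/2,t]$. The function $v\mapsto v+e^{-v}$ is increasing for $v\ge0$, so the left side of (4.6) is at most

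$$\frac t3\Big(\omega'+e^{-\omega'}+\frac\omega2+2e^{-\omega}\Big).$$

The expression in parentheses is convex in $\omega$ on $[0,1]$ and on $[1,\rho]$. Its values at $0$, $1$ and $\rho$ are

$$3,\qquad 1.5+3/e<2.61,\qquad 2.535+e^{-1}+2e^{-3.07}<2.996 .$$

It is therefore at most 3, which proves (4.6). $\square$

The main theorem follows by combining the two stages.

**Theorem 4.1** *For every $\alpha\in[0,1)$, Algorithm 3.1 is a deterministic polynomial-time 3.07-approximation algorithm for the RSFLPP with metric assignment costs and explicitly listed scenarios. Moreover, Steps 2–5 turn any rational feasible solution of (2.1) into an integral solution with*

$$\sum_{i\in F_0}f_i^0\le3.07\sum_{i\in F}f_i^0y_i^0\qquad\text{and}\qquad\bar Q_s\le3.07\,Q_s\quad\text{for all }s\in\mathcal S. \tag{4.7}$$

*Proof* Lemmas 4.4 and 4.5 give (4.7). Take $\bar\beta:=\rho\beta$. Then $(\bar Q_s-\bar\beta)^+\le\rho(Q_s-\beta)^+$ for every $s$. Hence the objective value of the output is at most $\rho$ times the optimal value of the relaxation, which is a lower bound on the integral optimum.

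For the running time, each $W_j$ is a step function with at most $|F|$ jumps. Thus $t_j$ is found by solving a piecewise linear inequality, and $h_j$ by comparing the endpoints and breakpoints of $H_j$. All finite numbers that arise are rationals of polynomial length.

Each call of Sample has at most $|F|+|D|$ trials, each with at most $|F|+1$ outcomes. Both $X_0$ and $X_s$ consist of the costs of the draws, a constant, and a linear combination of polynomially many indicators that a ball is missed. The conditional probability that a ball is missed is a product over the trials. All conditional expectations can therefore be computed exactly in polynomial time. $\square$

For the lower bound we use the theorem of Dinur and Steurer [5]: for every constant $\eta>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\eta)\ln n$.

**Theorem 4.2** *Fix rationals $\varepsilon\in(0,1)$ and $\alpha$ with $1-e^{-18/\varepsilon}\le\alpha<1$. Unless P = NP, the RSFLPP with this $\alpha$ has no deterministic polynomial-time $(3-\varepsilon)$-approximation algorithm.*

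*Proof* Suppose that such an algorithm exists. Take a set cover instance with $n\ge2$ elements and optimum $k$. We may assume that $k$ is known, by trying all values.

Create a facility for each set, and a client for each element not yet covered. Each client forms a scenario by itself. Let $c_{ij}=1$ if set $i$ contains element $j$, and $c_{ij}=3$ otherwise. Distinct facilities are at distance 2, and so are distinct clients. This is a metric. Set $f_i^0=\varepsilon/(3k)$ and $f_i^s=p_j^s=3$.

Opening an optimal cover and taking $\beta=1$ costs $1+\varepsilon/3$. The algorithm therefore returns a solution of value at most $(3-\varepsilon)(1+\varepsilon/3)<3$. In particular, $|F_0|<9k/\varepsilon$.

A scenario whose element is not covered by $F_0$ costs at least 3. If such scenarios formed a fraction at least $1-\alpha$, the objective would be at least $\beta+(3-\beta)^+\ge3$. So $F_0$ leaves uncovered less than an $e^{-18/\varepsilon}$ fraction of the current elements.

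Repeat the construction on the uncovered elements. After at most $\lceil(\varepsilon/18)\ln n\rceil$ rounds, all elements are covered by at most $k(\frac12\ln n+9/\varepsilon)$ sets. For large $n$ this is at most $\frac34k\ln n$, so P = NP by [5]. $\square$

## 5 Discussion

We have obtained ratio 3.07 for the RSFLPP, against a lower bound that tends to 3 as $\alpha\to1$. Since (4.7) holds for any feasible fractional solution, the rounding has three further consequences.

First, the ratio 3.07 holds for every monotone, positively homogeneous risk measure of the scenario costs whose relaxation can be solved in polynomial time. This includes the worst-case cost and the conditional value-at-risk with unequal scenario probabilities.

Second, it holds for the RSFLP with listed scenarios. Solve the relaxation with $z=0$ and round with all penalties larger than $\rho\max_sQ_s$. By (4.7), no client is rejected.

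Third, with a single stage and no penalties, a client of fractional assignment cost $C_j$ has $t_j\le\rho C_j$. Lemma 4.4 then serves every client within $3.07\,C_j$ at 3.07 times the fractional opening cost. Filtering [12] gives the factor 4 for this task, which is also the ratio obtained for fair facility location in [1].

We have not determined the best ratio valid for all $\alpha$. Theorem 4.2 also leaves room for ratios well below 3 at moderate values of $\alpha$, which our rounding does not exploit.
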